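# On the Optimal Conditioning of the Perturb-Softmax and the Perturb-Argmax Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-Softmax and Perturb-Argmax models turn parameters into probabilities over $d$ events by adding noise. Cohen Indelman and Hazan give conditions under which this map is complete and minimal, and observe that the noise law affects how quickly it can be fitted. We determine how well conditioned the map can be made by choosing the noise. Over all noise laws, including correlated and singular ones, the least bi-Lipschitz distortion between centered parameters and the probability simplex is $\Theta(d)$. Sparsemax, which uses no noise, has distortion one.

The lower bound is $d/3$. It follows from a structural fact: whenever the distortion is finite, the Jacobian comes arbitrarily close to the Laplacian of a graph of treewidth two. The upper bound is attained by a bounded correlated noise, for which a convex polytope represents the closed simplex completely and minimally. For $d\ge3$, every independent noise and every Perturb-Softmax model has infinite distortion.

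## 1 Introduction

Adding noise to a parameter vector and taking its argmax or softmax is a standard way to learn a discrete distribution. The resulting map from parameters to probabilities is the gradient of a convex function. Its Jacobian is the Hessian of the associated Fenchel–Young loss [3], so the conditioning of the map is also the conditioning of that loss.

Cohen Indelman and Hazan [4] study when this map is onto (completeness) and one-to-one (minimality). Both properties hold for a wide range of noise laws, which leaves the noise free to be chosen for another purpose. Their experiments use this freedom, and find faster fitting with Gaussian noise than with Gumbel noise. Their theorems are qualitative and do not say how much a better noise can gain.

In this work, we make the two properties quantitative. A representation should reach nearby distributions with nearby parameters, and should send nearby parameters to nearby distributions. The product of these two Lipschitz constants is the *distortion*. It is unchanged by rescaling the noise. Theorem 5.1 determines its optimal order.

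| Model on $d\ge3$ events | Distortion | Reference |
|---|---|---|
| Sparsemax | $1$ | Section 3.2 |
| Perturb-Softmax, any noise | $\infty$ | Proposition 4.1 |
| Perturb-Argmax, independent noise | $\infty$ | Proposition 5.10 |
| Perturb-Argmax, classical circle noise | $(1+o(1))d^2/\pi^2$ | Section 3.2 |
| **Perturb-Argmax, best noise** | **between $d/3$ and $Cd$** | **Theorem 5.1** |

We begin with notation in Section 3 and treat Perturb-Softmax in Section 4. Section 5 proves the lower bound and constructs the matching noise. It then extends the lower bound to every convex minimal parameter set, and to noise tuned to a sufficiently small probability floor. Supporting proofs are in the Appendix.

## 2 Related work

Surjectivity and injectivity of Perturb-Argmax maps are studied in [4] and, for additive random utility models, in [12, 16]. Müller, Nesterov and Shikhman [11] bound the Lipschitz constant of the map. The recent work [9] characterizes when the map and its inverse are locally Lipschitz. In semi-discrete optimal transport the same map gives the masses of Laguerre cells, and its Jacobian is analyzed as a graph Laplacian [2, 8]. The inverse bound of [2, Theorem 1.10] deteriorates as the smallest probability vanishes. These works analyze a given noise law. We optimize over all laws and require both bounds uniformly on the simplex.

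The closest results concern prescribed maps. Jaffe and Weyl [6] and Armstrong and Vickers [1] ask whether linear demand can arise from discrete choice. Rodrigues [14] realizes prescribed linear responses in a region where no corner constraints bind. Jain, Seth and Tomar [7] prove that sparsemax [10] is a Perturb-Argmax map exactly when $d\le3$, and that independent noise already fails for $d=3$. Their obstruction, like ours, occurs where an event enters the support. It excludes particular maps and their close uniform approximations. Our lower bound excludes every map of distortion below $d/3$, and our construction shows that this order is optimal.

The spectral step of the lower bound is Haemers' separator inequality [5]. The best earlier upper bound we know is the quadratic one implicit in Salop's circle model [15] with quadratic costs.

## 3 Background

Let $\Delta$ be the probability simplex in $\mathbb R^d$, let $\operatorname{ri}(\Delta)$ be its relative interior, and let $\Delta_\varepsilon=\{p\in\Delta:\min_i p_i\ge\varepsilon\}$. The centered parameters are $\Theta_0=\{\theta:\sum_i\theta_i=0\}$. Norms are Euclidean.

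### 3.1 Perturb-Argmax and Perturb-Softmax

For an arbitrary random vector $\gamma\in\mathbb R^d$, define the finite convex function
$$f(\theta)=\mathbb E\big[\max_i(\theta_i+\gamma_i)-\max_i\gamma_i\big].$$
As in [4], we say that $\theta$ *represents* $p$ if $p\in\partial f(\theta)$. An index *wins* if it maximizes $\theta_i+\gamma_i$. One-sided derivatives give
$$\mathbb P[i\text{ is the only winner}]\le p_i\le\mathbb P[i\text{ wins}].\tag{1}$$
When ties have probability zero, we write $p(\theta)=\nabla f(\theta)$ for the winning probabilities.

Every $p\in\operatorname{ri}(\Delta)$ is represented by a nonempty compact subset of $\Theta_0$. Indeed, $f(t\theta)/t\to\max_i\theta_i>\langle p,\theta\rangle$ for $0\ne\theta\in\Theta_0$, so $f-\langle p,\cdot\rangle$ is coercive there.

Let $\xi$ have independent standard Gumbel coordinates, independent of $\gamma$. The Perturb-Softmax distribution $\mathbb E[\operatorname{softmax}(\theta+\gamma)]$ is the Perturb-Argmax distribution of the noise $\gamma+\xi$.

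### 3.2 Distortion of a representation

**Definition 3.1.** Let $0<\mu\le L$. The noise $\gamma$ is *$(\mu,L)$-stable on* $A\subseteq\operatorname{ri}(\Delta)$ if there is a map $\varphi:A\to\Theta_0$ such that $\varphi(p)$ represents $p$ and
$$\mu\|\varphi(p)-\varphi(q)\|\le\|p-q\|\le L\|\varphi(p)-\varphi(q)\|\qquad(p,q\in A).\tag{2}$$
The *distortion* $\kappa(\gamma;A)$ is the infimum of $L/\mu$, and is infinite if no such constants exist. When $A$ is omitted, it is $\operatorname{ri}(\Delta)$. We write $\kappa^*(d)=\inf_\gamma\kappa(\gamma)$.

Sparsemax has the inverse $\varphi(p)=p-\mathbf 1/d$, and therefore satisfies (2) with $\mu=L=1$.

For the circle noise, take $X$ uniform on $\mathbb R/d\mathbb Z$ and $\gamma_i=-\operatorname{dist}(X,i)^2$. When all probabilities are positive, the winning arcs appear in cyclic order, and
$$p_i(\theta)=\frac1d+\frac{2\theta_i-\theta_{i-1}-\theta_{i+1}}{2d}.$$
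Its distortion is the ratio of the extreme nonzero eigenvalues of the cycle Laplacian. This is $1$ for $d=3$, is $2$ for $d=4$, and is asymptotic to $d^2/\pi^2$.

### 3.3 Differentiability properties of stable representations

**Lemma 3.2 (Restriction).** *Let $\gamma$ be $(\mu,L)$-stable. Then $\varphi(p)$ is the only centered parameter representing $p$, and the differences $\gamma_i-\gamma_j$ are bounded. For every set $S$ of at least two indices, the subvector $\gamma_S$ is $(\mu,L)$-stable. Its ties have probability zero, and its winning probabilities are $L$-Lipschitz on all of $\mathbb R^S$.*

The proof, based on convex duality, is in Appendix A.1.

For a stable noise, the set $\Omega=\{\theta:p_i(\theta)>0\text{ for all }i\}$ is open. The Jacobian $H(\theta)=Dp(\theta)$ exists almost everywhere. It is symmetric, annihilates $\mathbf 1$, and has nonpositive off-diagonal entries. Thus it is a graph Laplacian with weights
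$$w_{ij}(\theta)=-\partial_jp_i(\theta)\ge0.$$
By (2), at points of $\Omega$ its eigenvalues on $\Theta_0$ lie in $[\mu,L]$.

## 4 Distortion of Perturb-Softmax distributions

Softmax smoothing forces small probabilities to respond slowly to the parameters, whatever the noise.

**Proposition 4.1 (Distortion of Perturb-Softmax).** *For every $\gamma$ there is $c>0$ such that $\kappa(\gamma+\xi;\Delta_\varepsilon)\ge c/\varepsilon$ for all small $\varepsilon$.*

*Proof.* Moving from $\theta$ to $\tau$ multiplies each softmax coordinate, and hence its expectation, by at most $e^{2\|\theta-\tau\|}$. Take $p,q\in\Delta_\varepsilon$ with $p_1=\varepsilon$ and $q=p+\varepsilon(e_1-e_2)$. Their parameters are at least $(\ln2)/2$ apart, so $\mu\le5\varepsilon$. Any fixed pair of distinct positive distributions gives a positive lower bound on $L$ that does not depend on $\varepsilon$. ∎

Corollary 5.9 describes what can be gained by letting the noise depend on $\varepsilon$.

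## 5 Distortion of Perturb-Argmax distributions

**Theorem 5.1 (Optimal distortion).** *There is an absolute constant $C$ such that, for all $d\ge2$,*
$$d/3\le\kappa^*(d)\le Cd.$$
*For large $d$ one can take $C=360$. Moreover, $\kappa^*(4)=2$.*

### 5.1 A lower bound for arbitrary perturbations

Fix a $(\mu,L)$-stable noise. We add the events one at a time, and show that each new event can be made to compete with just two earlier events, which are adjacent in the graph built so far.

Let $\Omega_m\subseteq\mathbb R^m$ be the set $\Omega$ for the first $m$ coordinates. For $2\le m<d$, write $p,w$ for the probabilities and weights of that model, and $p^+,w^+$ for those of the model with $m+1$ events. Define
$$M(\theta)=\max_{j\le m}(\theta_j+\gamma_j),\qquad T(\theta)=\operatorname*{ess\,inf}\big(M(\theta)-\gamma_{m+1}\big).$$
The function $T$ is finite, Lipschitz and nondecreasing, and $T(\theta+c\mathbf 1)=T(\theta)+c$. Its gradient is therefore a probability vector wherever it exists.

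The probability $p^+_{m+1}(\theta,s)$ is positive exactly when $s>T(\theta)$. By Lemma 3.2,
$$p^+_{m+1}(\theta,s)\le L\,(s-T(\theta))_+.\tag{3}$$
For $\theta\in\Omega_m$ and all sufficiently small $\rho>0$, we also have
$$p^+_{m+1}(\theta,T(\theta)+\rho)\ge\mu\rho/2.\tag{4}$$
To see this, note that $p^+(\theta,T(\theta))=(p(\theta),0)$, so all probabilities are positive just above the threshold. By (2) and continuity, raising $s$ from $T(\theta)$ by $\rho$ moves $p^+$ by at least $\mu\rho/\sqrt2$. Only the last coordinate increases, so the length of this move is at most $\sqrt2$ times that increase.

**Lemma 5.2 (At most two competitors).** *For almost every $\theta\in\Omega_m$, both $p$ and $T$ are differentiable at $\theta$, and the following holds for every $\delta>0$. The set $I=\{i:\partial_iT(\theta)\ge\delta\}$ has at most two elements. If it has two elements $i,j$, then $w_{ij}(\theta)\ge\mu\delta/8$.*

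*Proof.* For distinct $i,j,l$, let $P_\lambda(\theta)$ be the probability that $\theta_i+\gamma_i$ and $\theta_j+\gamma_j$ both lie within $\lambda$ of $\theta_l+\gamma_l$. Its integral over $(\theta_i,\theta_j)\in\mathbb R^2$ is $4\lambda^2$. By Fatou's lemma,
$$\liminf_{\lambda\downarrow0}P_\lambda(\theta)/\lambda^2<\infty\tag{5}$$
almost everywhere. Fix $\theta\in\Omega_m$ at which (5) holds for all triples and $p,T$ are differentiable.

For small $\lambda$, consider the event
$$\mathcal E=\{M(\theta)-\gamma_{m+1}<T(\theta)+\delta\lambda/2\}.$$
By (4), $\mathbb P[\mathcal E]\ge\mu\delta\lambda/4$. For $i\in I$ and small $\lambda$, we have $T(\theta+\lambda e_i)\ge T(\theta)+\delta\lambda/2$. Hence $M(\theta+\lambda e_i)>M(\theta)$ almost surely on $\mathcal E$, which means that
$$M(\theta)-\lambda<\theta_i+\gamma_i\le M(\theta)\qquad(i\in I).\tag{6}$$
Three indices in $I$ would give $P_\lambda(\theta)\ge\mu\delta\lambda/4$ for all small $\lambda$, contradicting (5).

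Suppose $I=\{i,j\}$ with $i\ne j$. By (6), on $\mathcal E$ the index $j$ wins at $\theta+\lambda e_j$ and loses at $\theta+\lambda e_j+2\lambda e_i$. Raising $\theta_i$ never turns $j$ into a winner, so
$$\mu\delta\lambda/4\le p_j(\theta+\lambda e_j)-p_j(\theta+\lambda e_j+2\lambda e_i)=2\lambda w_{ij}(\theta)+o(\lambda).$$
Let $\lambda\downarrow0$. ∎

A *2-tree* is built from the edge $\{1,2\}$ by repeatedly attaching a new vertex to both ends of an existing edge.

**Theorem 5.3 (Sparse limit of the Jacobian).** *If $\gamma$ is $(\mu,L)$-stable, then some sequence of Jacobians at points of $\Omega$ converges to a Laplacian whose weights are supported on a 2-tree.*

*Proof.* We prove the following by induction on $m$. For every $\varepsilon>0$ there is a 2-tree $G$ on $\{1,\dots,m\}$ such that
$$\sum_{\{a,b\}\notin G}w_{ab}(\theta)<\varepsilon\tag{7}$$
on a subset of $\Omega_m$ of positive measure. For $m=2$ the sum is empty.

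For the induction step, fix a small $\delta>0$ and apply (7) with $\mu\delta/8$ in place of $\varepsilon$. Choose $\theta$ in the resulting set so that Lemma 5.2 applies. Then $I$ is contained in an edge $\sigma$ of $G$. Form $G^+$ by attaching $m+1$ to $\sigma$.

Consider the box $B_\rho$ of points $(\theta-u,\,T(\theta)+s)$ with
$$0<s<\delta\rho,\qquad 0<u_l<\delta\rho\ \ (l\in\sigma),\qquad 0<u_l<\rho\ \ (l\notin\sigma).$$
For small $\rho$, this box lies in $\Omega_{m+1}$. The first $m$ probabilities are positive by continuity, and the last is positive because $T(\theta-u)\le T(\theta)$. We bound the average over $B_\rho$ of each weight outside $G^+$.

*Pairs $\{l,m+1\}$ with $l\notin\sigma$.* The partial derivatives of $T$ at $\theta$ sum to one, and those outside $\sigma$ are below $\delta$. Thus
$$T(\theta)-T(\theta-u)\le(m-1)\delta\rho+o(\rho).$$
By (3), $p^+_{m+1}\le L(m+1)\delta\rho$ throughout the box when $\rho$ is small. The box has length $\rho$ in direction $l$. Integrating $w^+_{l,m+1}=-\partial_lp^+_{m+1}$ in that direction shows that its average is at most $L(m+1)\delta$.

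*Pairs $\{a,b\}$ with $a,b\le m$.* Cross the box in the direction of increasing $\theta_b$, along a segment of length $h\in\{\delta\rho,\rho\}$. The decrease of $p_a^+$ is the probability that $a$ wins among $m+1$ events at the start and is beaten by $b$ at the end. Deleting event $m+1$ can only increase this probability. The decrease is therefore at most that of $p_a$, which is $hw_{ab}(\theta)+o(\rho)$ uniformly over the segments. So the average of $w^+_{ab}$ is at most $w_{ab}(\theta)+o(1)$.

The total weight outside $G^+$ thus has average at most
$$\mu\delta/8+Lm(m+1)\delta+o(1).$$
Choosing $\delta$ and then $\rho$ small makes this less than $\varepsilon$, which completes the induction.

Finally, take $m=d$ and let $\varepsilon\to0$. There are finitely many 2-trees and the Jacobians are bounded, so a subsequence has the required limit. ∎

**Lemma 5.4 (Spectrum of a 2-tree).** *Let $d\ge4$, and let $H$ be a Laplacian supported on a 2-tree, with eigenvalues in $[\mu,L]$ on $\Theta_0$. Then $L/\mu\ge d/3$. For $d=4$, $L/\mu\ge2$.*

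The proof is in Appendix A.2. The limit in Theorem 5.3 has its eigenvalues on $\Theta_0$ in $[\mu,L]$, so the lower bound of Theorem 5.1 follows for $d\ge4$. For $d\le3$ it is trivial. Together with the circle noise, we also obtain $\kappa^*(4)=2$.

### 5.2 A bounded perturbation with linear distortion

By (4), every event must enter the support at a linear rate. We give each event $k$ a most favorable noise value $z^k$, and spread probability along paths from $z^k$ to a common random endpoint. These paths give the lower bound on the Jacobian. For the upper bound, we must prevent one event from being nearly tied for the lead at the start of many paths. A random table of offsets achieves this.

Put $\eta=d^{-1/4}$ and $r=\lceil d^{1/3}\rceil$. A *table* assigns to each row $k$ and each index $j\ne k$ a number $b_{kj}\in[0,1]$ and a label, *low* or *high*. Given $\theta$ and $i$, define
$$N=\{j\ne i:|\theta_j-\theta_i|\le2\},\qquad g_k=\Big|\theta_i+b_{ki}-\max_{j\in N,\ j\text{ low in row }k}(\theta_j+b_{kj})\Big|\quad(k\ne i).$$
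We set $g_k=\infty$ if the maximum is over an empty set.

**Lemma 5.5 (A good table).** *For all large $d$ there is a table with distinct numbers $b_{kj}$ and the following properties.*

1. *Each index is high in at most $2\eta d$ rows.*
2. *For each set of $r$ indices, at most $2\eta d$ rows have no high index in that set.*
3. *For all $\theta,i$ with $|N|<r$ and all $h\in[0,1]$, at most $(2h+2\eta)d$ rows have $g_k\le h$.*

The proof is a union bound, given in Appendix A.3. Fix such a table, and define $z^k,c^k\in\mathbb R^d$ according to three classes of indices:

| Class of $j$ in row $k$ | $z^k_j$ | $c^k_j$ |
|---|---|---|
| low | $b_{kj}$ | $0$ |
| high | $b_{kj}+5$ | $2$ |
| $j=k$ | $15$ | $-2$ |

Let $V$ be uniform on $[0,1]^d$, conditioned on $|V_i-V_j|\ge1/(2d^2)$ for all $i\ne j$. This condition has probability at least $1/2$, so the density of $V$ is at most $2$. Independently, draw $K$ uniformly from $\{1,\dots,d\}$, draw $t$ uniformly from $[0,1]$, and toss a fair coin. According to the coin, set
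$$\gamma=z^K+t(c^K+V)\qquad\text{or}\qquad\gamma=(1-t)(z^K+c^K)+V.\tag{8}$$
These two *legs* form a path from $z^K$ to $V$. On each leg the coordinates have distinct slopes in $t$, so ties have probability zero.

**Lemma 5.6 (The parameter polytope).** *For the noise (8),*
$$\Omega=\{\theta:\theta_j-\theta_k<15-z_j^k\text{ for all }j\ne k\}.$$

*Proof.* We first show that $\gamma_k-\gamma_j\le15-z^k_j$ always holds. If $K\ne k$, then $\gamma_k\le9$, $\gamma_j\ge0$ and $z_j^k\le6$. If $K=k$, then on the first leg $\gamma_k\le15$ and $\gamma_j\ge z^k_j$. The inequality also holds at $V$, and hence on the second leg by convexity.

Consequently, $p_k(\theta)>0$ implies that $k$ is the only winner at the noise value $z^k$. Conversely, if it is the only winner there, it wins on an initial interval of the first leg when $K=k$. ∎

**Theorem 5.7 (Stable completeness and minimality).** *For all large $d$, the noise (8) is $(\frac1{36d},10)$-stable. Its winning probabilities map the polytope $\overline\Omega\cap\Theta_0$ bijectively onto $\Delta$.*

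*Proof.* **The Jacobian.** Consider noise uniform on a segment $x+tv$, $0\le t\le1$, where $v$ has distinct entries. Each index wins on an interval of times. The lengths of these intervals are Lipschitz in $\theta$, with a constant depending only on $d$ and the smallest gap between entries of $v$.

For $\theta$ outside finitely many hyperplanes, there are no ties at $t=0,1$ and no triple ties. The successive winners have increasing slopes, and the lead passes from $i$ to $j$ at time
$$\frac{\theta_i+x_i-\theta_j-x_j}{v_j-v_i}.$$
Therefore the Jacobian is the Laplacian of the path of successive winners, with edge weights $1/(v_j-v_i)$. The reciprocals of these weights sum to at most $\max v-\min v$.

Let $H^{k,1}$ and $H^{k,2}$ be these Laplacians for the two legs, given $K=k$ and $V$. For our fixed table, the slope gaps are bounded away from zero. So $p$ is Lipschitz, and Fubini's theorem and dominated convergence give, for almost every $\theta$,
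$$H(\theta)=\frac1{2d}\sum_k\mathbb E_V\big[H^{k,1}+H^{k,2}\big].\tag{9}$$

**The smallest eigenvalue.** Let $\theta\in\Omega$ be such a point, and let $J$ maximize $\theta_j+V_j$. By Lemma 5.6, the winners along the two legs form a walk from $k$ to $J$. The slopes have range at most $5$ on the first leg and at most $13$ on the second. By Cauchy–Schwarz,
$$x^\top(H^{k,1}+H^{k,2})x\ge(x_k-x_J)^2/18.$$
The index $J$ does not depend on $k$, and $\sum_k(x_k-x_J)^2\ge\|x\|^2$ for $x\in\Theta_0$. Hence
$$x^\top H(\theta)x\ge\|x\|^2/(36d)\qquad(x\in\Theta_0).\tag{10}$$

**The largest eigenvalue.** We show that $H_{ii}(\theta)\le5$ for every $i$ and almost every $\theta\in\mathbb R^d$.

On the second leg, at each fixed $t$, the noise is a translate of $V$. Raising $\theta_i$ by $h$ therefore raises the winning probability of $i$ by at most $2h$. Thus $\mathbb E_VH^{k,2}_{ii}\le2$.

On the first leg, slopes in different classes differ by at least $1$. The index $i$ has at most two neighbors, so its edges to other classes have total weight at most $2$. Let $W_k$ be the expected weight of its edges within its own class. Note that $W_i=0$. By (9),
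$$H_{ii}\le2+\frac1{2d}\sum_kW_k.\tag{11}$$
We bound $W_k$ in three ways. At the cost of a factor $2$, expectations may be taken under Lebesgue measure on the cube, with the integrand set to zero where the condition on $V$ fails. Write $a_j=\theta_j+z_j^k$.

*(a) Always, $W_k\le\Lambda:=4\ln(2d^2)(1+\ln d)$.* Order the other members of the class of $i$ by nonincreasing $a_j$. The $l$-th member can win at a positive time only if its coordinate of $V$ is the largest among the first $l$. This has probability $1/l$ and does not involve $V_i$. The integral of $1/|V_i-V_j|$ over the values $V_i\in[0,1]$ with $|V_i-V_j|\ge1/(2d^2)$ is at most $2\ln(2d^2)$. Summing over $l$ gives the bound.

*(b) If $i$ is low and some $j\in N$ is high in row $k$, then $W_k=0$.* On the first leg, $\theta_j+\gamma_j\ge\theta_i+3>\theta_i+\gamma_i$, so $i$ never wins.

*(c) If $i$ is low in row $k$, then $W_k\le2\ln^+(1/g_k)$.* Low coordinates stay in $[0,2]$ on the first leg, so every low neighbor of $i$ belongs to $N$. We may assume $N$ has a low member. Fix all coordinates of $V$ except $V_i$, and put
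$$U(t)=\max_{j\in N,\ j\text{ low}}(a_j+tV_j).$$
An edge to a low index arises at a time $t$ with $a_i+tV_i=U(t)$. All slopes in this equation lie in $[0,1]$, so $t\ge g_k$.

On the linear piece of $U$ that belongs to $j$, the equation reads $V_i=V_j+(a_j-a_i)/t$. If $a_j=a_i$, this forces $V_i=V_j$ and contributes nothing. Otherwise it is a monotone change of variables with
$$\frac{|dV_i|}{|V_i-V_j|}=\frac{|dt|}{t}.$$
The pieces occupy disjoint time intervals. So the integral of the total weight over $V_i$ is at most $\int_{\min(g_k,1)}^1dt/t$, which proves (c).

We now apply Lemma 5.5. By property 1 and (a), the rows in which $i$ is high contribute at most $2\eta\Lambda$ to $\frac1d\sum_kW_k$. If $|N|\ge r$, the rows in which $i$ is low contribute at most $2\eta\Lambda$, by property 2, (a) and (b). If $|N|<r$, then by property 3, (a) and (c), they contribute at most
$$\int_0^\Lambda\frac{\#\{k:g_k\le e^{-u/2}\}}{d}\,du\le\int_0^\Lambda(2e^{-u/2}+2\eta)\,du\le4+2\eta\Lambda.$$
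Thus (11) gives $H_{ii}\le4+2\eta\Lambda$, which is at most $5$ for large $d$. The norm of a Laplacian is at most twice its largest diagonal entry, so $\|H\|\le10$ almost everywhere.

**Conclusion.** The map $p$ is $10$-Lipschitz. Since $\Omega$ is convex, integrating (10) along almost every segment and using continuity gives
$$\langle p(\theta)-p(\tau),\theta-\tau\rangle\ge\|\theta-\tau\|^2/(36d)\qquad(\theta,\tau\in\overline\Omega\cap\Theta_0).$$
This proves injectivity and (2). The image of the compact polytope is closed and contains $\operatorname{ri}(\Delta)$, so it equals $\Delta$. ∎

The finitely many smaller values of $d$ follow by restriction, using Lemma 3.2. This completes the proof of Theorem 5.1.

### 5.3 Other parameter sets and tuned perturbations

The framework of [4] allows general convex parameter sets, such as $\{\theta:\theta_1=0\}$. Changing the set changes the distances between parameters, but cannot improve the order of the distortion.

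**Corollary 5.8 (Convex minimal parameter sets).** *Let $d\ge4$, and let $\Theta\subseteq\mathbb R^d$ be convex, with no two distinct points differing by a multiple of $\mathbf 1$. Suppose $\varphi:\operatorname{ri}(\Delta)\to\Theta$ selects representing parameters and satisfies (2). Then $L/\mu\ge\lfloor d/2\rfloor/6$.*

One may also give up very small probabilities, and tune the noise and the temperature to those that remain. Temperature is covered by rescaling $\gamma$.

**Corollary 5.9 (Tuned perturbations).** *For every $d\ge2$,*
$$\lim_{\varepsilon\downarrow0}\inf_\gamma\kappa(\gamma;\Delta_\varepsilon)=\lim_{\varepsilon\downarrow0}\inf_\gamma\kappa(\gamma+\xi;\Delta_\varepsilon)=\kappa^*(d).$$

Thus $\Theta(d)$ is also the limiting optimum for Perturb-Softmax. The proofs are in Appendices A.4 and A.5. The latter uses compactness and gives no explicit rate in $\varepsilon$.

### 5.4 Independent perturbations

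The correlation in (8) is necessary.

**Proposition 5.10.** *If $d\ge3$ and the coordinates of $\gamma$ are independent, then $\kappa(\gamma)=\infty$.*

*Proof.* Suppose $\gamma$ is $(\mu,L)$-stable, and restrict it to three coordinates. By Lemma 3.2, each difference is bounded and has an $L$-Lipschitz distribution function. By independence, each coordinate is bounded. At most one coordinate is constant, so we may assume that $\gamma_1,\gamma_2$ are not.

Shift the coordinates so that $\operatorname{ess\,inf}\gamma_1=\operatorname{ess\,inf}\gamma_2=\operatorname{ess\,sup}\gamma_3=0$. Then $0\in\Omega_2$ and $T(0)=0$. Put $\alpha_i=\mathbb P[|\gamma_i|\le\rho]$. For $i\ne j$,
$$\alpha_i\alpha_j\le\mathbb P[|\gamma_i-\gamma_j|\le2\rho]\le4L\rho.$$
Now (4) gives $\mu\rho/2\le\alpha_1\alpha_2\alpha_3\le(4L\rho)^{3/2}$, which fails for small $\rho$. ∎

## Appendix

### A.1 Proof of Lemma 3.2

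The Lipschitz map $\varphi$ is bounded, say by $B$. By (1), $\mathbb P[\gamma_i-\gamma_j\ge-2B]\ge p_i$ for every $p\in\operatorname{ri}(\Delta)$. Letting $p_i\to1$ shows that all differences are bounded.

Subtracting $\gamma_1$ from every coordinate does not change the model. We may therefore take $\gamma$ bounded and, up to an additive constant, $f(\theta)=\mathbb E\max_i(\theta_i+\gamma_i)$. The conjugate $f^*$ is then finite exactly on $\Delta$. It is closed and convex, and hence continuous on this polytope [13, Theorem 10.2].

On $\operatorname{ri}(\Delta)$, the map $\varphi$ is a continuous selection of subgradients of $f^*$. So $f^*$ is differentiable along $\Theta_0$ with gradient $\varphi$, which proves uniqueness. Almost everywhere, $D\varphi$ is symmetric and positive semidefinite, and by (2) its eigenvalues lie in $[1/L,1/\mu]$. Consequently,
$$f^*-\frac{\|\cdot\|^2}{2L}\quad\text{and}\quad\frac{\|\cdot\|^2}{2\mu}-f^*\quad\text{are convex on }\Delta.\tag{12}$$
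Conversely, (12) makes the gradient of $f^*$ exist on $\operatorname{ri}(\Delta)$ and be $1/\mu$-Lipschitz and $1/L$-strongly monotone. This implies (2).

Let $f_S$ be the expected maximum over $S$. Sending the other parameters to $-\infty$ shows that $f_S^*$ is the restriction of $f^*$ to the face of distributions supported on $S$. Property (12) passes to this face, so $\gamma_S$ is $(\mu,L)$-stable. Since $f_S^*$ is $1/L$-strongly convex, $f_S$ has an $L$-Lipschitz gradient on all of $\mathbb R^S$. In particular, the one-sided derivatives in (1) agree, so ties have probability zero. ∎

### A.2 Proof of Lemma 5.4

We first recall why a 2-tree has a balanced separator of size two. For a vertex $k$ attached to the edge $\sigma=\{i,j\}$, define recursively
$$B_k=\{k\}\cup D(\{i,k\})\cup D(\{j,k\}),\qquad D(\sigma)=\bigcup_{k\text{ attached to }\sigma}B_k.$$
These unions are disjoint, and every edge leaving $B_k$ ends in $\sigma$.

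Put $n=d-2$ and $a=\lceil n/3\rceil$. The initial edge has $|D(\{1,2\})|=n$. Let $\sigma$ be a latest-created edge with $|D(\sigma)|\ge a$. Each of its blocks $B_k$ has size at most $2a-1$. Either one block has size at least $a$, or we can accumulate smaller blocks until their total size first reaches $a$. In both cases we obtain a union of blocks $X$ with
$$n/3\le|X|\le2a-1\le(2n+1)/3.$$
Let $Y$ be the complement of $X\cup\sigma$. No edge joins $X$ to $Y$, and their sizes $x,y$ satisfy
$$x+y=d-2,\qquad xy\ge(2d-3)(d-3)/9.$$

The remaining step is Haemers' inequality [5], whose short proof we include. Put $u=\mathbf 1_X-\frac xd\mathbf 1$ and $v=\mathbf 1_Y-\frac yd\mathbf 1$. Then $u^\top Hv=0$ and $\langle u,v\rangle=-xy/d$. On $\Theta_0$, the operator $H-\frac{L+\mu}2\mathrm{Id}$ has norm at most $\frac{L-\mu}2$. With $\kappa=L/\mu$, it follows that
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\ge\frac{\langle u,v\rangle^2}{\|u\|^2\|v\|^2}=\frac{xy}{(d-x)(d-y)}=\frac{xy}{xy+2d}.$$
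Rearranging gives
$$\kappa+\frac1\kappa\ge2+\frac{2xy}d\ge\frac{4d}9+\frac2d\ge\frac d3+\frac3d.$$
Since $t+1/t$ increases for $t\ge1$, we obtain $\kappa\ge d/3$. For $d=4$ we have $x=y=1$, so $\kappa+1/\kappa\ge5/2$ and $\kappa\ge2$. ∎

### A.3 Proof of Lemma 5.5

Choose all numbers and labels independently, with $b_{kj}$ uniform on $[0,1]$ and each label high with probability $\eta$. The numbers are almost surely distinct. Suppose a property of a single row has probability at most $q$ in each row. By Hoeffding's inequality, the probability that it holds in more than $(q+\eta)d$ rows is at most $e^{-2\eta^2d}=e^{-2\sqrt d}$.

For property 1, there are $d$ events, each with $q=\eta$. For property 2, there are at most $d^r$ events, each with $q=(1-\eta)^{r-1}\le\eta$ for large $d$.

For property 3, $\mathbb P[g_k\le h]\le2h$, because $b_{ki}$ is uniform and independent of the maximum defining $g_k$. The quantity $g_k$ depends on $\theta$ only through $N$ and the differences $\theta_j-\theta_i\in[-2,2]$ for $j\in N$. First restrict these differences, and $h\in[0,1+2/d]$, to multiples of $1/d$. Including the choices of $i$ and $N$, this leaves $e^{O(r\ln d)}$ events.

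Since $r\ln d=o(\sqrt d)$, all these bounds hold simultaneously with positive probability. Rounding arbitrary differences to the grid changes $g_k$ by at most $1/d$, and rounding the threshold up costs another $1/d$. Hence the count in property 3 is at most $(2h+4/d+\eta)d\le(2h+2\eta)d$. ∎

### A.4 Proof of Corollary 5.8

The direction $\mathbf 1$ is not parallel to the affine hull of $\Theta$. Otherwise, a relative interior point and a small translate of it along $\mathbf 1$ would both lie in $\Theta$. Thus there is a fixed $a\in\Theta_0$ such that differences of points of $\Theta$ have the form $x+\langle a,x\rangle\mathbf 1$ with $x\in\Theta_0$. The length of such a vector is $\|Rx\|$, where $R=\mathrm{Id}+\beta vv^\top$ for a fixed unit vector $v\in\Theta_0$ and some $\beta\ge0$.

Centering $\varphi$ gives a bi-Lipschitz map into $\Theta_0$, so Appendix A.1 applies. Almost everywhere, the Hessian $Q$ of $f^*$ is such that $RQ$ has singular values in $[1/L,1/\mu]$. The same holds for its transpose $QR$, so
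$$L^{-2}R^{-2}\preceq Q^2\preceq\mu^{-2}R^{-2}.$$
The matrix square root is monotone, and $\mathrm{Id}-vv^\top\preceq R^{-1}\preceq\mathrm{Id}$. Hence
$$(\mathrm{Id}-vv^\top)/L\preceq Q\preceq\mathrm{Id}/\mu.$$
It follows that $f^*(p)-(\|p\|^2-\langle v,p\rangle^2)/(2L)$ and $\|p\|^2/(2\mu)-f^*(p)$ are convex on $\Delta$.

Let $S$ consist of the $\lfloor d/2\rfloor$ indices with the smallest $|v_i|$. For $x$ supported on $S$, we have $\langle v,x\rangle^2\le\|x\|^2/2$. So (12) holds on this face with $2L$ in place of $L$, and $\gamma_S$ is $(\mu,2L)$-stable. Theorem 5.1 gives $2L/\mu\ge|S|/3$. ∎

### A.5 Proof of Corollary 5.9

Every Perturb-Softmax model is a Perturb-Argmax model. It therefore suffices to bound the second infimum from above and the first from below.

*Upper bound.* Fix $\varepsilon$ and a $(\mu,L)$-stable noise $\gamma$. For $t>0$, the noise $\gamma+t\xi$ has the same distortion as $\gamma/t+\xi$. Its probabilities $p_t(\theta)=\mathbb E\,p(\theta+t\xi)$ are smooth, and on $\Theta_0$,
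$$\mu\,\mathbb P[\theta+t\xi\in\Omega]\,\mathrm{Id}\preceq Dp_t(\theta)\preceq L\,\mathrm{Id}.$$
Thus $p_t$ is an $L$-Lipschitz diffeomorphism from $\Theta_0$ onto $\operatorname{ri}(\Delta)$.

As $t\to0$, $p_t\to p$ uniformly. So $p_t^{-1}(\Delta_\varepsilon)$ eventually lies in the compact set $\varphi(\Delta_{\varepsilon/2})\subset\Omega$, on which the displayed probability tends to one uniformly. Integrating the inverse Jacobian along segments in $\Delta_\varepsilon$ gives distortion at most $L/\mu+o(1)$. Hence the second infimum is at most $\kappa^*(d)$ for every $\varepsilon$.

*Lower bound.* Suppose $\kappa(\gamma^n;\Delta_{\varepsilon_n})<\kappa$ with $\varepsilon_n\to0$. After rescaling and shifting, we may assume that $\gamma^n$ is $(1/\kappa,1)$-stable on $\Delta_{\varepsilon_n}$, that $\varphi_n(\mathbf 1/d)=0$, and that $\gamma_1^n=0$. Then $\|\varphi_n\|\le\kappa$, and (1) gives
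$$\mathbb P[\gamma^n_i-\gamma^n_j\ge-2\kappa]\ge1-d\varepsilon_n.$$
The laws are therefore tight. Along a subsequence, $\gamma^n$ converges in law to some $\gamma$, and $\varphi_n$ converges locally uniformly on $\operatorname{ri}(\Delta)$ to some $\varphi$.

For fixed $\theta$, the integrand defining $f$ is bounded and continuous in the noise. So $f_n\to f$ pointwise, and locally uniformly because these functions share a Lipschitz constant. The subgradient inequalities and (2) pass to the limit. Hence $\gamma$ is $(1/\kappa,1)$-stable, and $\kappa\ge\kappa^*(d)$. ∎
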